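# Duplicated diffusions with imperfectly correlated noises: uniqueness and non-uniqueness of the invariant distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Richardson–Romberg version of the mixed-step algorithm of Pagès and Panloup runs two copies of a diffusion with correlated Brownian motions. Its central limit theorem requires the pair to have a unique invariant distribution. We ask whether imperfectly correlated copies can have more invariant distributions than independent ones.

For Lipschitz coefficients and a constant correlation matrix of norm less than one, they cannot: the two sets of invariant distributions are affinely isomorphic, however degenerate the diffusion is. Uniqueness thus holds if and only if the diffusion has a unique invariant distribution $\nu$ and its semi-group converges to $\nu$ in $L^2(\nu)$. The variance of the algorithm is then a concave nonincreasing function of the scalar correlation $\theta\in[0,1)$.

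For a smooth state-dependent correlation of norm less than one, uniqueness persists if the coefficients are also smooth and the diffusion converges in total variation from every point. Weak convergence is not enough. We build a smooth diffusion on $\mathbb R^6$ that converges weakly from every point and for which each constant correlation in $(-1,1)$ is a uniform limit of smooth correlation functions giving at least two invariant distributions. The derivatives of these functions are not required to be bounded.

*Keywords:* duplicated diffusion; invariant distribution; Markovian coupling; Richardson–Romberg extrapolation; Wiener chaos; phase transition.

*AMS classification:* 60J60, 60G10, 37A25, 65C05.

## 1 Introduction

In [12], Pagès and Panloup approximate the invariant distribution of the $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$
by sampling a decreasing-step Euler scheme at the multiples of a time $T>0$. Here and throughout, $b$ and $\sigma$ are Lipschitz continuous and $W$ is a $q$-dimensional Brownian motion. To cancel the leading discretization error, they combine two schemes driven by correlated noises. The long-run behaviour of this combination is governed by the *duplicated diffusion* $(X,X')$, where
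$$dX'_t=b(X'_t)\,dt+\sigma(X'_t)\,dW'_t,\qquad dW'_t=\rho^*dW_t+\sqrt{I-\rho^*\rho}\;d\widetilde W_t, \tag{1.2}$$
and $\widetilde W$ is a Brownian motion independent of $W$. Their central limit theorem [12, Theorem 3.3] takes $\rho=\theta I$ and assumes that the pair, observed at the multiples of $T$, has a unique invariant distribution.

For $\theta=1$ this assumption may fail. Deciding when it holds is a problem of synchronization by noise [4, 6, 9]. For $\|\rho\|<1$, the most general results we know of are those of [12, Section 3.5] and [9, Appendix B]. They show that certain *sufficient conditions* for ergodicity pass from the diffusion to the pair: ellipticity, or Hörmander's condition together with controllability. We ask whether ergodicity itself does.

> *Can two imperfectly correlated copies of a diffusion have more invariant distributions than two independent copies?*

The question also arises when $\rho$ is a function of $(X_t,X'_t)$, a freedom used for variance reduction in [11]. The support theorem does not settle it. The pair can reach the same sets for all smooth $\rho$ with $\|\rho\|<1$, but without transition densities, supports do not determine invariant distributions.

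The answer has three parts.

1. For a constant $\rho$ with $\|\rho\|<1$, the answer is no, with no further assumption (Theorem 3.1). This gives a necessary and sufficient condition for the hypothesis of [12] when $\theta<1$.
2. For a smooth function $\rho$ with $\|\rho\|<1$, the answer is still no if $b$ and $\sigma$ are smooth and (1.1) converges in total variation from every point (Theorem 3.2).
3. If the convergence is only weak, the answer can be yes, even for a uniformly small smooth function $\rho$ (Theorem 3.3). Each copy forgets its initial condition, but the pair does not.

The first part rests on a contraction argument for bilinear forms, which uses the Wiener chaos decomposition. Chaos expansions play a related role in the construction of stochastic flows by Le Jan and Raimond [8]. The counterexample uses a hierarchy of statistical tests, an idea taken from Bramson and Kalikow's example of non-uniqueness for $g$-measures [2]. Deroin and Vernicos [3] related such measures to diffusions along foliations. The new constraint here is that both marginal dynamics are prescribed and ergodic, so that only the correlation can carry information. The contrast between parts 2 and 3 parallels one found by van Handel in nonlinear filtering [13, 14].

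Section 2 collects notation and the results we quote. Section 3 states the theorems, and Sections 4, 5 and 6 prove them in turn.

## 2 Background and Notations

### 2.1 Notations

▷ $(P_t)$ is the semi-group of (1.1), and $X^x$ is the solution started at $x$. The norm $\|\rho\|$ is the operator norm. "Smooth" means $C^\infty$.

▷ A *correlation field* is a smooth map $\rho:\mathbb R^d\times\mathbb R^d\to\mathbb M_{q,q}$ with $\|\rho(x,x')\|<1$ at every point. It enters (1.2) as $\rho(X_t,X'_t)$. The pair then solves an equation with locally Lipschitz coefficients. It does not explode, because $W'$ is a Brownian motion and each component therefore solves (1.1).

▷ $(Q^{(\rho)}_t)$ is the semi-group of the pair. It preserves bounded continuous functions. The set of invariant distributions of $Q_T^{(\rho)}$ is denoted by $\mathcal I_T(\rho)$. The marginals of its elements are $P_T$-invariant.

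### 2.2 Ergodicity assumptions

We use three assumptions on (1.1) and a probability measure $\nu$.

**(E)**: $\nu$ is the only invariant distribution of $(P_t)$, and $P_tf\to\nu(f)$ in $L^2(\nu)$ for every $f\in L^2(\nu)$.

**(W)**: for every $x$, $P_t(x,\cdot)\to\nu$ weakly.

**(TV)**: for every $x$, $P_t(x,\cdot)\to\nu$ in total variation.

Clearly (TV) implies (W). By the Feller property and dominated convergence, (W) implies (E).

The next statement combines Theorems 6.2.5, 6.2.9, 13.3.3, 14.0.1 and 18.3.2 of [10].

**PROPOSITION 2.1.** *Let $P$ be a Feller kernel on a locally compact separable metric space. Let $O$ be an open set such that:*

- *for $x\in O$, $P(x,\cdot)$ dominates a fixed measure whose support has nonempty interior;*
- *for every $x$, $P^n(x,O)>0$ for all large $n$.*

*Then $P^n(x,\cdot)$ converges in total variation, for every $x$, to a unique invariant distribution $\mu$ in each of the following cases.*

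*(a) Each sequence $(P^n(x,\cdot))_n$ is tight.*

*(b) $PV\le V-f+C\mathbf 1_K$, where $V\ge0$ is finite, $f\ge1$ and $K$ is compact. In this case $\mu(f)<\infty$.*

### 2.3 Wiener functionals

For constant $\rho$, the form $(\phi,\psi)\mapsto\mathbb E[\phi(W)\psi(W')]$ makes distinct Wiener chaoses orthogonal. On the $k$th chaos it has norm at most $\|\rho\|^k$. When $\rho=\theta I$, it equals $\theta^k$ times the scalar product there [7, Chapter 4].

We also need some facts on rough paths [5, Chapters 9–11 and 13]. They are stated there for bounded vector fields and extend to our setting by localization.

Consider a non-exploding stochastic equation with smooth coefficients, written in Stratonovich form with diffusion matrix $\Sigma$. Let $\Omega_t$ be the space of geometric $\alpha$-Hölder rough paths on $[0,t]$, with $1/3<\alpha<1/2$. Let $H_t$ be the Cameron–Martin space and $\mathbf W$ the Brownian rough path.

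**PROPOSITION 2.2.** *(i) $H_t$ embeds continuously and densely in $\Omega_t$. The translation $(\omega,h)\mapsto\omega+h$ is continuous on $\Omega_t\times H_t$, and $\mathbf W+h$ is a.s. the lift of $W+h$.*

*(ii) The law of $\mathbf W$ has full support. The lifts of the dyadic piecewise linear approximations $W^{[k]}$ converge to $\mathbf W$ in $L^1$, at a geometric rate, for the inhomogeneous Hölder metric.*

*(iii) The endpoint $F_t(x,\omega)$ of the rough equation is defined on an open set of pairs $(x,\omega)$, and $F_t(x,\mathbf W)$ is a.s. the solution of the stochastic equation. The map $F_t$ is a local diffeomorphism in $x$. It is differentiable along $H_t$, with*
$$DF_t\,h=\int_0^tJ_tJ_s^{-1}\Sigma(F_s)\,dh_s,\qquad J_s=\partial_xF_s. \tag{2.1}$$
*Both $F_t$ and $DF_t$ are continuous in $(x,\omega)$.*

## 3 Main results

### 3.1 Constant correlations

**THEOREM 3.1.** *Assume that $b$ and $\sigma$ are Lipschitz continuous. Let $T>0$, and let $\rho$ be a constant matrix with $\|\rho\|<1$.*

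*(i) For every $m_0\in\mathcal I_T(0)$, the weak limit $\lim_n m_0Q^{(\rho)}_{nT}$ exists. This limit defines an affine bijection from $\mathcal I_T(0)$ onto $\mathcal I_T(\rho)$ that preserves both marginals. Its inverse is $m\mapsto\lim_n mQ^{(0)}_{nT}$.*

*(ii) $Q_T^{(\rho)}$ has exactly one invariant distribution if and only if (E) holds.*

**REMARK 3.1.** Condition (E) involves neither $\rho$ nor $T$, and it depends on $\sigma$ only through $\sigma\sigma^*$. In particular, uniqueness cannot be lost at a critical correlation $\theta_c<1$. It can be lost at $\theta=1$, as the examples of [9, 12] show.

### 3.2 The Richardson–Romberg variance

Assume (E), and write $\nu^{(\theta)}$ for the invariant distribution of the pair when $\rho=\theta I$ and $|\theta|<1$. For $g\in L^2(\nu)$, set $\hat\sigma_T^2=T^{-1}\nu\big(g^2-(P_Tg)^2\big)$ and
$$\big(\hat\sigma_T^{(\theta)}\big)^2=5\hat\sigma_T^2-\frac4T\,\nu^{(\theta)}\big(g\otimes g-P_Tg\otimes P_Tg\big).$$
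When $g$ solves the discrete Poisson equation of [12], these are the asymptotic variances obtained there without and with extrapolation. Proposition 3.3 of [12] shows that the second is at least the first. We can describe its dependence on $\theta$.

**PROPOSITION 3.1.** *Assume (E). There are numbers $c_k\ge0$ with $\sum_kc_k\le\hat\sigma_T^2$ such that*
$$\big(\hat\sigma_T^{(\theta)}\big)^2=5\hat\sigma_T^2-4\sum_{k\ge1}c_k\theta^k,\qquad|\theta|<1 .$$
*On $[0,1)$ this function is therefore analytic, concave and nonincreasing, and it lies between $(5-4\theta)\hat\sigma_T^2$ and $5\hat\sigma_T^2$.*

### 3.3 May the correlation depend on the state?

**THEOREM 3.2.** *Assume that $b$ and $\sigma$ are smooth and Lipschitz continuous, and that (TV) holds. Then, for every correlation field, the pair converges in total variation from every starting point to a unique invariant distribution.*

**THEOREM 3.3.** *There is an equation (1.1) on $\mathbb R^6$, with smooth coefficients having bounded derivatives of all orders $k\ge1$, such that:*

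*(i) (W) holds, so the pair has a unique invariant distribution for every constant $\rho$ with $\|\rho\|<1$;*

*(ii) for every $\theta\in(-1,1)$ and every $\alpha\in(0,1-|\theta|)$, there is a smooth function $\vartheta:\mathbb R^{12}\to[\theta-\alpha,\theta+\alpha]$ for which $(Q_t^{(\vartheta I)})$ has at least two invariant distributions.*

**REMARK 3.2.** Theorem 3.2 assumes no bracket condition and no bound on the derivatives of $\rho$. Theorem 3.3 shows that (TV) cannot be replaced there by (W). Our construction does not bound the derivatives of $\vartheta$ at infinity, and we do not know whether $\vartheta$ can be taken globally Lipschitz. Nor do we claim that the example satisfies the mean-reverting assumption of [12].

## 4 Proofs of Theorem 3.1 and Proposition 3.1

Write $P=P_T$ and $Q_\rho=Q_T^{(\rho)}$.

### 4.1 Couplings as bilinear forms

Fix two $P$-invariant distributions $\nu_1$ and $\nu_2$. Let $\mathcal B$ be the Banach space of bounded bilinear forms on $L^2(\nu_1)\times L^2(\nu_2)$. By separability, every bounded sequence in $\mathcal B$ has a pointwise convergent subsequence.

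A coupling $m$ of $\nu_1$ and $\nu_2$ defines the form $m(f,g)=m(f\otimes g)$, which has norm $1$. The couplings form a weakly compact set, and bounded continuous functions are dense in $L^2(\nu_i)$. Hence a pointwise limit of couplings is a coupling, and pointwise and weak convergence of couplings coincide.

Let $\mathcal G$ be the space of centred square integrable functionals of $(W_t)_{t\le T}$. By Section 2.3, the form $G(\phi,\psi)=\mathbb E[\phi(W)\psi(W')]$ on $\mathcal G\times\mathcal G$ has norm at most $\|\rho\|$.

For $f\in L^2(\nu_i)$, define $\Psi f\in L^2(\nu_i)\otimes\mathcal G$ by $\Psi f(x,W)=f(X_T^x)-Pf(x)$. Invariance gives $\|\Psi f\|^2=\|f\|^2-\|Pf\|^2$. Telescoping, we get
$$\sum_{k\ge0}\|\Psi P^kf\|^2\le\|f\|^2. \tag{4.1}$$

For $M\in\mathcal B$, the tensor product $M\otimes G$ has norm at most $\|M\|\,\|\rho\|$. If a bounded sequence $M_n$ converges pointwise to $M$, then $M_n\otimes G$ converges pointwise to $M\otimes G$. Set
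$$RM(f,g)=\sum_{k\ge0}(M\otimes G)(\Psi P^kf,\Psi P^kg).$$
By (4.1) and the Cauchy–Schwarz inequality, $\|R\|\le\|\rho\|<1$. Thus $I-R$ is invertible on $\mathcal B$.

Let $m$ be a coupling. Expanding $f(X_T)g(X'_T)$, in which the cross terms have mean zero, gives
$$mQ_\rho(f,g)=m(Pf,Pg)+(m\otimes G)(\Psi f,\Psi g).$$
The first term is $mQ_0(f,g)$. Since $Q_\rho^n-Q_0^n=\sum_{k<n}Q_\rho^{n-1-k}(Q_\rho-Q_0)Q_0^k$, it follows that
$$mQ_\rho^n(f,g)=mQ_0^n(f,g)+\sum_{k<n}\big(mQ_\rho^{n-1-k}\otimes G\big)(\Psi P^kf,\Psi P^kg). \tag{4.2}$$

### 4.2 Proof of Theorem 3.1

(i) Let $m\in\mathcal I_T(\rho)$, and let $\nu_1,\nu_2$ be its marginals. By (4.2), $mQ_0^n\to(I-R)m$. The limit is a coupling, and it is $Q_0$-invariant by the Feller property.

Conversely, let $m_0\in\mathcal I_T(0)$. Set $M=(I-R)^{-1}m_0$ and $D_n=m_0Q_\rho^n-M$. The sequence $(D_n)$ is bounded. Subtracting the identity $M=m_0+RM$ from (4.2) gives
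$$D_n(f,g)=\sum_{k<n}(D_{n-1-k}\otimes G)(\Psi P^kf,\Psi P^kg)-\sum_{k\ge n}(M\otimes G)(\Psi P^kf,\Psi P^kg).$$

Let $\delta$ be the supremum of the norms of the pointwise limit points of $(D_n)$. Suppose that $D_{n_i}\to D$. After a diagonal extraction, $D_{n_i-1-k}$ converges for each $k$ to a form of norm at most $\delta$. Dominated convergence and (4.1) then give $\|D\|\le\|\rho\|\delta$. Hence $\delta\le\|\rho\|\delta$, so $\delta=0$.

Therefore $m_0Q_\rho^n\to(I-R)^{-1}m_0$, and this limit is a $Q_\rho$-invariant coupling. The two limit maps preserve marginals and are inverse to each other. They are affine, being limits of affine maps.

(ii) By (i), we may take $\rho=0$.

Suppose that $\mathcal I_T(0)$ is a singleton. Products of $P$-invariant distributions belong to $\mathcal I_T(0)$, so $P$ has exactly one invariant distribution $\nu$. Since each $\nu P_s$ is $P$-invariant, $\nu$ is also the unique invariant distribution of $(P_t)$.

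Let $\nu_\Delta$ be the image of $\nu$ on the diagonal. Every limit point of the Cesàro means of $\nu_\Delta Q_0^n$ is invariant, so these means converge to $\nu\otimes\nu$. Now $\nu_\Delta Q_0^n(f,f)=\|P_{nT}f\|^2$, and $\|P_tf\|$ is nonincreasing in $t$. Thus $\|P_tf\|^2\to\nu(f)^2$, which proves (E).

Conversely, assume (E), and let $\mu P=\mu$. The measure $T^{-1}\int_0^T\mu P_s\,ds$ is invariant for $(P_t)$, so it equals $\nu$. For $\varepsilon<T$, the measure $\varepsilon^{-1}\int_0^\varepsilon\mu P_s\,ds$ is therefore $P$-invariant with a bounded density with respect to $\nu$. By (E), it equals $\nu$. Letting $\varepsilon\to0$ gives $\mu=\nu$.

Every $m\in\mathcal I_T(0)$ thus has both marginals equal to $\nu$, and
$$m(f,g)=m(P^nf,P^ng)\longrightarrow\nu(f)\nu(g).\qquad\square$$

### 4.3 Proof of Proposition 3.1

Set
$$\phi_n(W)=\int\big(g(X^x_{(n+1)T})-Pg(X^x_{nT})\big)\,\nu(dx).$$
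This functional is centred, and $\mathbb E\phi_n^2\le T\hat\sigma_T^2$ by Jensen's inequality. With $m_n=(\nu\otimes\nu)Q_{\theta I}^n$, we have
$$\mathbb E[\phi_n(W)\phi_n(W')]=m_{n+1}(g,g)-m_n(Pg,Pg).$$
By Theorem 3.1, the right-hand side tends to $\nu^{(\theta)}(g\otimes g-Pg\otimes Pg)$. By Section 2.3, the left-hand side equals $T\sum_{k\ge1}c_{k,n}\theta^k$, where the $c_{k,n}\ge0$ do not depend on $\theta$ and $\sum_kc_{k,n}\le\hat\sigma_T^2$. It remains to pass to a subsequence along which every $c_{k,n}$ converges. $\square$

## 5 Proof of Theorem 3.2

We first show that (TV) forces the existence of a control at which the endpoint map is a submersion. This property then passes to the pair.

**LEMMA 5.1.** *Fix $x$ and $t$, and write $F=F_t(x,\cdot)$. Suppose that $DF$ has rank at most $r<d$ wherever it is defined. Then there is a Lebesgue-null Borel set that a.s. contains $F(\mathbf W)$ on the event $\{\operatorname{rank}DF(\mathbf W)=r\}$.*

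*Proof.* The set $\mathcal U=\{h\in H_t:\operatorname{rank}DF(h)=r\}$ is open. By the constant rank theorem and separability, $F(\mathcal U)$ lies in a countable union of $r$-dimensional submanifolds. We show that $F(\mathbf W)\in F(\mathcal U)$ a.s. on the stated event.

For $k\in\mathbb N$ and $s\in[0,1]$, set $h_{k+s}=W^{[k]}+s(W^{[k+1]}-W^{[k]})$. This is a continuous curve in $H_t$, and we claim that it converges a.s. to $\mathbf W$ in $\Omega_t$.

The difference between the lift of $W^{[k]}+s(W^{[k+1]}-W^{[k]})$ and the lift of $W^{[k]}$ is a polynomial of degree two in $s$ that vanishes at $0$. Its Hölder norm for $s\in[0,1]$ is therefore bounded by the sum of its norms at $s=1$ and $s=-1$. These two norms have the same law, because $W^{[k+1]}-W^{[k]}$ is symmetric and independent of $W^{[k]}$. By Proposition 2.2(ii), they are a.s. summable in $k$. This proves the claim.

Fix such a realization for which $DF(\mathbf W)$ has rank $r$. Choose $e_1,\dots,e_r\in H_t$ and a linear map $\Pi:\mathbb R^d\to\mathbb R^r$ such that $a\mapsto\Pi F(\mathbf W+a\cdot e)$ has an invertible derivative at $0$. The implicit function theorem with a continuous parameter gives, for large $\tau$, a continuous function $a(\tau)\to0$ with
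$$\Pi F\big(h_\tau+a(\tau)\cdot e\big)=\Pi F(\mathbf W).$$
For large $\tau$, these points belong to $\mathcal U$, and $\Pi DF$ is onto there. By the constant rank theorem, $F$ is a function of $\Pi F$ near each of them. Hence $F(h_\tau+a(\tau)\cdot e)$ is locally constant in $\tau$, so it equals its limit $F(\mathbf W)$. $\square$

**LEMMA 5.2.** *Under the assumptions of Theorem 3.2, there are $x_*\in\operatorname{supp}\nu$, $n_0\ge1$ and $h_*\in H_{n_0}$ such that $DF_{n_0}(x_*,h_*)$ is onto.*

*Proof.* Since $F_t$ is a local diffeomorphism in $x$, the semi-group preserves absolutely continuous measures. By (TV), $\nu$ is absolutely continuous.

Let $r$ be the largest rank of $DF_n(x,\omega)$ over integers $n\ge1$, points $x\in\operatorname{supp}\nu$ and rough paths $\omega$. Suppose it is attained at $n=n_0$. The rank of $DF_{n_0}$ is then at least $r$ on an open set $O\times\mathcal V$ with $\nu(O)>0$ and $\mathbb P(\mathbf W\in\mathcal V)>0$.

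The stationary chain $(X_{kn_0})_k$ is ergodic, so it visits $O$ infinitely often. Almost surely, one of these visits is followed by a block of noise in $\mathcal V$. By (2.1), the rank of $DF_n$ is at least $r$ from then on. Hence, for some $x\in\operatorname{supp}\nu$,
$$\mathbb P\big(\operatorname{rank}DF_n(x,\mathbf W)=r\big)\longrightarrow1 .$$
If $r<d$, Lemma 5.1 shows that the mass of the singular part of $P_n(x,\cdot)$ tends to $1$, which contradicts (TV). So $r=d$. By density, this rank is attained at an element of $H_{n_0}$. $\square$

*Proof of Theorem 3.2.* **Step 1: the control system does not depend on $\rho$.** Let $A_1,\dots,A_{2q}$ be the columns of $A=\operatorname{diag}(\sigma(x),\sigma(x'))$. The pair has diffusion matrix $AL$, where
$$L=\begin{pmatrix}I&0\\ \rho^*&\sqrt{I-\rho^*\rho}\end{pmatrix}$$
is smooth and invertible. Its Itô–Stratonovich correction is
$$\tfrac12\sum_{i,j}(LL^*)_{ij}\,\partial A_i\,A_j+Ac,$$
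where the smooth vector $c$ collects the derivatives of $L$.

The diagonal blocks of $LL^*$ equal $I$, and $\partial A_i\,A_j=0$ when $i$ and $j$ lie in different blocks. The sum over $i,j$ is thus the same as for $\rho=0$. Consequently, a trajectory $\mathbf x$ of the independent system with control $h$ is a trajectory of the correlated system with control
$$\dot k=L(\mathbf x)^{-1}\big(\dot h+c(\mathbf x)\big).$$

The map $h\mapsto k$ is $C^1$. Let $\mathbf F$ be the endpoint map of the pair at time $n_0$. By Lemma 5.2 and the chain rule, $D\mathbf F$ is onto at $((x_*,x_*),k_*)$ for some control $k_*$.

**Step 2: minorization.** This step is classical (compare [1]). Choose Cameron–Martin paths $e_1,\dots,e_{2d}$ whose images under this derivative form a basis. By the inverse function theorem, there are neighbourhoods $O$ of $x_*$ and $\mathcal V$ of $k_*$, and a ball $\mathbb B$ around $0$ in $\mathbb R^{2d}$, with the following property. For $\mathbf x\in O\times O$ and $\omega\in\mathcal V$, the image of Lebesgue measure on $\mathbb B$ under $a\mapsto\mathbf F(\mathbf x,\omega+a\cdot e)$ dominates a fixed positive multiple of Lebesgue measure on a fixed open set.

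Let $\mathbf W$ now denote the lift of $(W,\widetilde W)$. By the Cameron–Martin formula,
$$Q^{(\rho)}_{n_0}f(\mathbf x)=\mathbb E\big[f(\mathbf F(\mathbf x,\mathbf W+a\cdot e))\,\mathcal E_a\big],$$
where the exponential densities satisfy $\inf_{a\in\mathbb B}\mathcal E_a>0$ a.s. For $f\ge0$, average over $a\in\mathbb B$ and restrict to $\{\mathbf W\in\mathcal V\}$. This gives the minorization of Proposition 2.1 on $O\times O$.

**Step 3: conclusion.** Fix $(x,x')$. For all large $t$, both $P_t(x,O)$ and $P_t(x',O)$ are positive, so both points can be steered into $O$ at time $t$. By Step 1 and Proposition 2.2, $Q_t^{(\rho)}((x,x'),O\times O)>0$.

The laws of the pair are tight because their marginals converge. Proposition 2.1(a) therefore applies to $Q^{(\rho)}_{n_0}$. Its unique invariant distribution is invariant for the whole semi-group, and the total variation distance to it is nonincreasing in $t$. $\square$

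## 6 Proof of Theorem 3.3

The diffusion is $X=(Z,U)$, with independent components. The *recorder* $Z$ stores the large-scale past of one Brownian motion, so past correlations can be estimated from the present value of $(Z,Z')$. The *selector* $U$ decides which of a sequence of tests sets the current correlation. Tests with a longer memory are consulted more rarely but impose a larger deviation from $\theta$. Each test looks for these larger deviations in the past and copies their sign.

### 6.1 The recorder

**PROPOSITION 6.1.** *There is an equation on $\mathbb R^5$, with smooth coefficients having bounded derivatives, that satisfies (W) and has the following property. If $(Z_t)_{t\in\mathbb R}$ is its stationary solution and $B$ is the first component of the driving Brownian motion, there are smooth functions $g_t$ such that*
$$\frac{B_0-B_{-t}-g_t(Z_0)}{\sqrt t}\longrightarrow0\quad\text{in probability as }t\to\infty. \tag{6.1}$$

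*Proof.* We first work with a clock $s\in\mathbb R/5\mathbb Z$ and three real variables: a latch $p$, an error $e$ and a tape $\ell$. Choose the following smooth functions, bounded together with all their derivatives.

- $\varphi\ge0$ is positive exactly on $(0,1)$ and has integral $1$. We write $\varphi_k(s)=\varphi(s-k)$, viewed on the circle.
- $\lambda(s)\ge0$ vanishes exactly on $[1,3]$.
- $\kappa(s,p)\in[0,1]$ vanishes exactly on $\{0\}\times[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)\times(-\frac34,\frac34)$.
- $\operatorname{sg}$ is odd and nondecreasing, and it equals $1$ on $[\frac12,\infty)$.
- $y\mapsto\bar y$ is odd and nondecreasing, and it is the identity on $[-2,2]$.
- $v$ is odd, positive on $(0,1)$ and zero on $[1,\infty)$.
- $w\ge0$ is positive exactly on $(-\frac14,\frac14)$.

With independent Brownian motions $B,B^2,B^3$, consider
$$\begin{aligned}
ds&=\kappa(s,p)\,dt+\varphi_3(s)\,dB^2,\\
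dp&=(\log12)\,\varphi_2(s)\big(\operatorname{sg}(e)-\bar p\big)\,dt+\lambda(s)\big(v(p)\,dt+w(p)\,dB^3\big),\\
de&=dB-\varphi_1(s)\operatorname{sg}(p)\,dt,\\
d\ell&=(\log12)\,\varphi_1(s)\big(\operatorname{sg}(p)-\bar\ell\,\big)\,dt .
\end{aligned}$$
This is a smooth form of the sigma–delta modulator used in signal processing. We call a passage of $s$ through $[1,2]$ a *writing phase*, and a passage through $[2,3]$ a *reading phase*. Each lasts one unit of time.

**Step 1: one turn of the clock.** Outside $(3,4)$ the clock never moves backwards. It crosses $(3,4)$ in mean time at most $1$, since its drift there is $1$. Outside reading phases, $|p|$ cannot decrease while $|p|>\frac14$.

On $-1\le s\le1$, the pair $(s,p)$ is autonomous. Once $s>0$ or $|p|\ge\frac34$, the clock is sure to pass $1$. The noise $w$ and the outward drift $v$ bring about one of these two cases with positive probability. By compactness and the Markov property, the time needed to cross $[-1,1]$ has uniformly bounded mean. The same is therefore true of the duration of a turn.

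For each of $p$ and $\ell$, the interval $[-2,2]$ is invariant and is reached after finitely many turns. We assume from now on that both lie in it. We use three facts.

(a) *After its first complete turn, the clock starts each writing phase with $|p|\ge\frac12$.* Consider the last preceding time at which $s=0$. If $|p|<\frac12$ at that time, uniqueness for $\dot s=\kappa(s,p_t)$ would keep the clock at $0$ a little longer. So $|p|\ge\frac12$ then, and this persists until the next reading phase.

(b) During such a writing phase, $\operatorname{sg}(p)$ is a constant $\xi\in\{-1,1\}$, which we call its *symbol*. The phase subtracts $\xi$ from $e-B$ and replaces $\ell$ by $(\ell+11\xi)/12$.

(c) If $e\ge\frac12$ throughout a reading phase, the phase ends with $p\ge1-\frac3{12}=\frac34$, and the next symbol is $+1$. The symmetric statement holds for $e\le-\frac12$.

**Step 2: ergodicity.** The process $(s,p,e)$ is autonomous, and it is elliptic on $(3,4)\times(-\frac14,\frac14)\times\mathbb R$. It reaches this region with positive probability from every point. Indeed, if $B$ keeps $e$ close to $0$ during a reading phase, that phase ends with $|p|$ at most slightly larger than $\frac2{12}$. The process can then stay in the region for any length of time. A small ball in the region therefore satisfies the first two hypotheses of Proposition 2.1, for every skeleton chain.

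Choose $t_0$ such that $\mathbb E\int_0^{t_0}\varphi_1(s_t)\,dt\ge4$ from every starting point. As $e_0\to+\infty$, the probability that $e\ge\frac12$ on $[0,t_0]$ tends to $1$ uniformly. At most one writing phase precedes the first complete reading phase. On this event, (c) therefore gives
$$\int_0^{t_0}\varphi_1(s_t)\operatorname{sg}(p_t)\,dt\ge\int_0^{t_0}\varphi_1(s_t)\,dt-2 .$$
Hence $\mathbb E[e_{t_0}-e_0]\le-1$ for large positive $e_0$, and symmetrically for large negative $e_0$.

All moments of $e_{t_0}-e_0$ are uniformly bounded. So Proposition 2.1(b) holds with $V=|e|^3$ and $f=1+e^2$. Thus $(s,p,e)$ converges in total variation, and $e$ is square integrable in the stationary regime.

The equation for $\ell$ is linear and contracting. Up to an error of at most $2\cdot12^{-\int_{t-L}^t\varphi_1(s_u)du}$, the value $\ell_t$ is a fixed functional of $(s,p)$ on $[t-L,t]$. Letting $t\to\infty$ and then $L\to\infty$ shows that $(s,p,e,\ell)$ converges weakly to a limit that does not depend on the starting point. By the strong Markov property, this also holds when $p$ or $\ell$ starts outside $[-2,2]$.

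**Step 3: reading the tape.** In the stationary solution, let $0\ge\tau_1>\tau_2>\cdots$ be the end times of past writing phases, and let $\xi_1,\xi_2,\dots$ be their symbols. By (b),
$$\ell_{\tau_1}=11\sum_{k\ge1}12^{-k}\xi_k,$$
so $\ell_{\tau_1}$ determines every $\xi_k$. Moreover, $\ell_{\tau_1}=\ell_0$ unless a writing phase is in progress. In that case the two are related by an invertible affine map determined by $(s_0,p_0)$. Each $\xi_k$ is thus a Borel function of the state at time $0$.

Again by (b),
$$\big|B_0-B_{\tau_{k+1}}-(\xi_1+\dots+\xi_k)\big|\le|e_0|+|e_{\tau_{k+1}}|+1 .$$
The variables $\sup_{[-n-1,-n]}|e|$ are identically distributed and square integrable, so $e_{-t}=o(\sqrt t)$ a.s. By the ergodic theorem, $\tau_k/k\to-1/c$ a.s., where $c=\mathbb E\varphi_1(s_0)>0$.

Take $k=\lfloor ct\rfloor$. Then $\tau_{k+1}=-t+o(t)$, so $B_{\tau_{k+1}}-B_{-t}=o(\sqrt t)$ in probability, by scaling and continuity of Brownian paths. This gives (6.1) with $g_t=\xi_1+\dots+\xi_k$.

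**Step 4: Euclidean coordinates.** Regard $s$ as the angle of $\zeta=r\exp(2\pi is/5)\in\mathbb R^2$. Multiply all the coefficients above by a smooth function of $r$ that equals $1$ on $[\frac12,2]$ and is supported in $(\frac14,3)$. Add to the equation for $\zeta$ the radial drift $\zeta(1-r^2)/(1+r^2)$. Add also an independent planar Brownian noise whose smooth scalar coefficient is nonzero exactly for $r<\frac14$.

The resulting equation for $Z=(\zeta,p,e,\ell)$ has smooth coefficients with bounded derivatives. Almost surely, $r$ enters $[\frac12,2]$, stays there and tends to $1$. From then on, $(s,p,e,\ell)$ follows the original system, so (W) holds.

Finally, replace each $g_t$ by a smooth function at distance at most $1$ from it in $L^2$ of the stationary law. This preserves (6.1). $\square$

### 6.2 The selector

Given nonnegative numbers $u_1,u_2,\dots$, let $U$ solve $dU=a(U)\,d\beta$. Here $\beta$ is a Brownian motion independent of the previous ones, and
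$$a(u)^{-2}=\sum_{j\ge1}d_j(u)^{-2},\qquad d_j(u)^2=4^j+(u-u_j)^2 .$$
We have $d_j\ge a\ge1$ and $|\partial^kd_j^{-2}|\le C_kd_j^{-2-k}$. Summing gives $|\partial^k(a^{-2})|\le C_ka^{-2-k}$, and hence $|\partial^ka|\le C'_ka^{1-k}$. So $a$ has bounded derivatives.

The diffusion $U$ is in natural scale, and $\int a^{-2}=\pi$. It is therefore positive recurrent, and it converges in total variation from every point to $\pi^{-1}a^{-2}du$.

**LEMMA 6.1.** *For every $j$ and $\delta>0$, there are $\eta>0$, $N\in\mathbb N$ and $u_*$ with the following property. Suppose that $u_j\ge u_*$, the other $u_i$ being arbitrary. Then, with probability at least $1-\delta$, the stationary process $U$ stays in $[u_j/2,\infty)$ throughout one of $N$ given consecutive intervals of length $\eta u_j$.*

*Proof.* By stationarity, we may let the intervals start at time $0$. We have
$$\mathbb P(U_0<-u_j)\le\sum_i\min\big(2^{-i},1/u_j\big),$$
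which is at most $\delta/3$ for large $u_j$. Let $\tau$ be the first time at which $U\ge u_j$. For $|u|\le u_j$,
$$\mathbb E_u\tau=2\int_{-\infty}^{u_j}\big(u_j-\max(u,y)\big)\,a(y)^{-2}\,dy\le4\pi u_j .$$

By time change, the time $U$ needs to descend from $u_j$ to $u_j/2$ is at least $(4^j+1)^{-1}$ times the occupation time of $[u_j,u_j+1]$ by a Brownian motion making the same descent. Divided by $u_j$, this occupation time converges in law to the local time at $1$ of a Brownian motion started at $1$ and stopped at $\frac12$. This local time is a.s. positive.

For small $\eta$ and large $u_j$, the process therefore stays in $[u_j/2,\infty)$ during $[\tau,\tau+2\eta u_j]$ with probability at least $1-\delta/3$. By Markov's inequality for $\tau$, it suffices to take $N\ge2+12\pi/(\delta\eta)$. $\square$

For any choice of the $u_j$, the process $X=(Z,U)$ satisfies (W). With Theorem 3.1, this proves part (i) of Theorem 3.3. Let $\nu$ be its invariant distribution.

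### 6.3 The tests

By a *stationary pair* we mean a stationary solution $(X_t,X'_t)_{t\in\mathbb R}$ of the duplicated equation with some scalar correlation field. Each component has the stationary law of $X$. The two recorded Brownian motions satisfy $d\langle B,B'\rangle_t=\vartheta_t\,dt$, where $\vartheta_t$ is the current correlation.

Set
$$\varepsilon_j=2^{-j-1},\qquad\delta_j=2^{-j}/40,\qquad u_0=1,\qquad I_0=[-1,0].$$
We choose the $u_j$ by induction. All estimates at step $j$ hold for every stationary pair and for every later choice of $u_{j+1},u_{j+2},\dots$

Let $\eta_j$ and $N_j$ be given by Lemma 6.1 with $\delta=\delta_j$. Fix an integer $K_j\ge128N_j/(\varepsilon_j^2\delta_j)$. For a value of $u_j$ still to be chosen, put $t_j=\eta_ju_j$ and $I_j=[-N_jt_j,0]$. Cut $I_j$ into $N_j$ *blocks* of length $t_j$, and cut each block into $K_j$ equal intervals. For the $k$th block, let
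$$C_k=\frac1{t_j}\sum\Delta B\,\Delta B',\qquad\bar\vartheta_k=\frac1{t_j}\int_{\text{block }k}\vartheta_t\,dt,$$
where the sum runs over its $K_j$ intervals. Itô's formula gives
$$\mathbb E(C_k-\bar\vartheta_k)^2\le2/K_j. \tag{6.2}$$
Define
$$\widehat S_j=\max_kC_k+\min_kC_k .$$

We now approximate $\widehat S_j$ by a function of the current state. We can write $\widehat S_j=\Phi_j(\mathbf b,\mathbf b')$, where
$$\mathbf b=\big((B_0-B_{-lt_j/K_j})/\sqrt{t_j}\,\big)_{1\le l\le N_jK_j},$$
the vector $\mathbf b'$ is defined likewise, and $\Phi_j$ is continuous. Neither $\Phi_j$ nor the marginal laws of $\mathbf b$ and $\mathbf b'$ depend on $u_j$.

Let $\mathbf g=(g_{lt_j/K_j}/\sqrt{t_j})_l$. Let $S_j(z,z')$ be a smooth function uniformly within $\varepsilon_j/8$ of $\Phi_j(\mathbf g(z),\mathbf g(z'))$.

By (6.1) and stationarity, $\mathbf g(Z_t)-\mathbf b\to0$ in probability as $u_j\to\infty$, uniformly for $t$ in the fixed interval $I_{j-1}$. The same holds for the second copy. Each of these statements involves only one copy. Since $\Phi_j$ is uniformly continuous on compact sets, it follows that
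$$\mathbb P\big(|S_j(Z_t,Z'_t)-\widehat S_j|>\varepsilon_j/4\big)\longrightarrow0, \tag{6.3}$$
uniformly in $t\in I_{j-1}$ and in the stationary pair.

Now fix $u_j\ge2u_{j-1}$ so large that $I_j\supset I_{j-1}$, that $t_j\ge1/\varepsilon_j$, and that each of the following events has probability at least $1-\delta_j$.

- $E_j^1$: on some block of $I_j$, $U\ge u_j/2$ throughout.
- $E_j^2$: for every block of $I_j$, $|C_k-\bar\vartheta_k|\le\varepsilon_j/8$.
- $E_j^3$: the set of $t\in I_{j-1}$ with $|S_j(Z_t,Z'_t)-\widehat S_j|>\varepsilon_j/4$ has Lebesgue measure at most $\delta_j$.

The first bound is Lemma 6.1. The second follows from (6.2) and Chebyshev's inequality. The third follows from (6.3), Fubini's theorem and Markov's inequality. This completes the definition of $X$.

### 6.4 Two invariant distributions

Fix $\theta$ and $\alpha$ as in Theorem 3.3. Choose $j_0\ge1$ with $2^{-j_0}<\alpha$. For $j\ge j_0$, set
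$$\alpha_j=\alpha-2^{-j},\qquad\Theta_j=\operatorname{sg}\big(2(S_j-2\theta)/\varepsilon_j\big).$$
Then $\alpha_{j+1}-\alpha_j=\varepsilon_j$, and $\Theta_j=1$ whenever $S_j-2\theta\ge\varepsilon_j/4$.

Let $(\chi_j)_{j\ge j_0}$ be a smooth partition of unity on $\mathbb R$ such that $\chi_{j_0}+\dots+\chi_j$ equals $1$ on $(-\infty,u_j/4]$ and $0$ on $[u_j/2,\infty)$. For $x=(z,u)$ and $x'=(z',u')$, define
$$\vartheta(x,x')=\theta+\sum_{j\ge j_0}\alpha_j\,\chi_j(u)\,\Theta_j(z,z').$$
The sum is locally finite, so $\vartheta$ is smooth, and $|\vartheta-\theta|\le\alpha$.

For $J\ge j_0$, let $\vartheta^J$ be the field obtained by replacing $\Theta_j$ with $+1$ for all $j>J$. By the Krylov–Bogolyubov argument, started from $\nu\otimes\nu$, the pair with field $\vartheta^J$ has an invariant distribution $m_J$. Consider the corresponding stationary pair. The event
$$E=\bigcap_{j_0\le j\le J}\big(E_j^1\cap E_j^2\cap E_j^3\big)$$
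has probability at least $37/40$.

**LEMMA 6.2.** *On $E$, we have $\widehat S_j-2\theta\ge\varepsilon_j/2$ for all $j_0\le j\le J$.*

*Proof.* We use downward induction. Suppose that the claim holds for all $i$ with $j<i\le J$. For $j=J$ this is vacuous.

By the events $E_i^3$, all tests of index $i>j$ in $\vartheta^J$ equal $+1$ on $I_j$, except on a set of times of measure at most $\sum_i\delta_i=1/40$. Outside this exceptional set,
$$\vartheta_t-\theta\ge-\alpha_j\ \text{ always},\qquad\vartheta_t-\theta\ge\alpha_{j+1}\ \text{ when }U_t\ge u_j/2 .$$
The exceptional set lowers these bounds for a block average by at most $2/(40t_j)\le\varepsilon_j/8$. Using $E_j^1$ and $E_j^2$, we obtain
$$\min_kC_k-\theta\ge-\alpha_j-\varepsilon_j/4,\qquad\max_kC_k-\theta\ge\alpha_{j+1}-\varepsilon_j/4 .$$
Adding these two inequalities proves the claim for $j$. $\square$

By Lemma 6.2 and $E^3_{j_0}$, on $E$ we have $\Theta_{j_0}(Z_t,Z'_t)=1$ for at least $39/40$ of the times in $[-1,0]$. Stationarity gives $m_J(\Theta_{j_0}=1)\ge\frac{37}{40}\cdot\frac{39}{40}>\frac9{10}$, and so
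$$m_J(\Theta_{j_0})\ge\tfrac45 .$$

Both marginals of $m_J$ equal $\nu$, so $(m_J)$ has a weak limit point $m^+$. It satisfies $m^+(\Theta_{j_0})\ge\frac45$.

The fields $\vartheta^J$ and $\vartheta$ agree on $\{u\le u_J/4\}$. Hence, for $f$ bounded and continuous,
$$\big|m_J\big(Q_t^{(\vartheta I)}f\big)-m_J(f)\big|\le2\|f\|_\infty\,\mathbb P_\nu\Big(\sup_{[0,t]}U\ge u_J/4\Big)\xrightarrow[J\to\infty]{}0 .$$
By the Feller property, $m^+$ is invariant for $(Q_t^{(\vartheta I)})$.

Now repeat the argument with $\Theta_j$ replaced by $-1$ for $j>J$. The inequalities of Lemma 6.2 are reflected, and we obtain an invariant distribution $m^-$ for the same field $\vartheta$, with $m^-(\Theta_{j_0})\le-\frac45$. Thus $m^+\ne m^-$, which proves Theorem 3.3. $\square$
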